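# Scalable Subspace Clustering of Arbitrary Data via Polylogarithmically Many Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-expressive subspace clustering solves one regression for each of $N$ points and partitions the graph defined by the coefficients. We determine how many regressions are needed to obtain this graph, with no model for the data. For the least-squares graph with weights $|Z_{ij}|$, polylogarithmically many regressions and nearly linear further time give a $(1\pm\epsilon)$ spectral approximation of the Laplacian. The count does not depend on the number of subspaces, their dimensions, their angles or the noise. For general weights $\psi(|Z_{ij}|)$ we identify an explicit quantity $\Gamma$ that gives the number of regressions, up to logarithmic factors and a change in a small floor on the weights. It equals $1$ for powers $q\le2$ and $N^{1-2/q}$ for $q>2$. In contrast, the graph of the Lasso or of ordered weighted $\ell_1$ regression can require nearly $N$ regressions.

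## 1 Introduction

Subspace clustering partitions $N$ points in $\mathbb R^n$ into $L$ groups, each close to a low-dimensional subspace. The standard methods regress every point on the data set, turn the coefficient magnitudes into edge weights, and apply spectral clustering [2, 3].

Oswal and Nowak [1] asked whether $k\ll N$ regressions can do the work of all $N$. They use the ordered weighted $\ell_1$ (OWL) penalty, so that one regression selects many points of a subspace. Their analysis assumes the semi-random model [4] and a number of points exponential in the subspace dimension. In their ideal case of orthogonal subspaces, the count is $k=L$.

This paper answers the question for arbitrary data. The goal is to reproduce, in the spectral sense, the graph that all $N$ regressions would have produced. For ridge regression and the usual weights, $k$ can be polylogarithmic in $N$, however large $L$ is. The responses are adaptively chosen random combinations of data points. We also determine the cost of other ways of turning coefficients into weights, and show that the guarantee cannot be extended to the OWL graph itself.

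### 1.1 Relation to prior work

Most scalable methods change the graph. They keep a few of its columns [1], sketch or subsample the dictionary [5, 6], cluster a subsample [7], or learn a low-rank factorization [8]. We know of no earlier algorithm that approximates the dense graph of arbitrary data in time close to that of one regression.

The closest results concern implicitly given Laplacians. Jambulapati, Shiragur and Sidford [9] recover a spectral approximation from polylogarithmically many products with the Laplacian, in $\tilde O(N^2)$ time. Jambulapati, Li and Tian [10] use $N^{o(1)}$ products and $N^{1+o(1)}$ time, and lose a factor $N^{o(1)}$ in the approximation. Both assume a product oracle for the graph itself. A regression only multiplies by a signed matrix, and our graph is a nonlinear entrywise function of that matrix. Our construction therefore tolerates adversarial relative errors in every product. It also replaces the $N^{o(1)}$ factors of [10] by polylogarithmic ones.

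Several ingredients are borrowed.

- Lemma 1 adapts streaming estimators for frequency sums [11, 12, 13, 14].
- Lemma 2 is a weak form of expander decomposition [15]. It combines Cauchy hashing [16] with the entropy method for random walks [17].
- Sums of cliques appear in [10], and repeated halving of an upper bound appears in [18].
- Lemma 3 is related in spirit to the localization of electrical flows [19].
- Lemma 4 uses column and row sampling [20] and count-min decoding [21].
- Lemma 5 follows the adaptive sensing argument of [22].

### 1.2 Review of least-squares subspace clustering

Let the columns of $X\in\mathbb R^{n\times N}$ be the data, and let $\lambda>0$. Ridge regression of every column on $X$ gives the coefficient matrix [3]
$$Z=(X^TX+\lambda I)^{-1}X^TX .$$
It is symmetric with $\|Z\|\le1$. For every $v\in\mathbb R^N$,
$$Zv=\arg\min_\beta\ \|Xv-X\beta\|_2^2+\lambda\|\beta\|_2^2 ,$$
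so one regression computes one product with $Z$. The usual edge weights are $|Z_{ij}|$. It is also common to sharpen the coefficients by a power [23] or a threshold [24].

### 1.3 Affinity functions and their sharpness

An *affinity function* with exponent $p\ge1$ is a continuous nondecreasing map $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=0$ and $\psi(ut)\le u^p\psi(t)$ for all $u\ge1$. Given a *floor* $\tau\in(0,1/2]$, put $\phi=\max\{\psi,\tau\}$. The graph $W$ has weights
$$w_{ij}=\phi(|Z_{ij}|),\qquad i\ne j .$$
The floor changes the Laplacian by at most $N\tau$ in norm, and one may take $\tau=N^{-100}$. The *sharpness* of $\psi$ is
$$\Gamma=\Gamma(\psi,\tau)=\sup_{0<s\le t}\ \frac{s^2}{t^2}\,\min\Big\{\frac{\phi(t)}{\phi(s)},\ N,\ \frac1{s^2}\Big\}\in[1,N].\tag{1}$$
The minimum counts how many coefficients of size $s$ fit in a row of $Z$ while weighing no more than one coefficient of size $t$. Thus $\Gamma$ measures how well an important coefficient can hide among unimportant ones. Direct evaluation gives the following values, where $0<a\le1$.

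| Weights | $\psi(t)$ | $\Gamma$ |
|---|---|---|
| Magnitude or square, possibly clipped | $\min\{t/a,1\}^q$, $0<q\le2$ | $1$ |
| Higher power, $\tau\le N^{-q/2}$ | $\min\{t,1\}^q$, $q>2$ | $N^{1-2/q}$ |
| Threshold between $a/2$ and $a$, $\tau\le1/N$ | $\min\{t/a,1\}^{\log_2(1/\tau)}$ | $\Theta(\min\{N,a^{-2}\})$ |

The OWL penalty both flattens large coefficients and removes small ones. In the table, flattening is free and removal is expensive.

### 1.4 Independent subspaces example

Suppose the points lie on $L$ independent subspaces, with $N/L\ge2$ points on each. As $\lambda\to0$, $Z$ tends to a block diagonal matrix [25]. Assume its blocks have no zero entries.

Let $v$ have independent Gaussian entries on a random set that contains each index with probability $L/N$. In the limit, $Zv$ is nonzero exactly on the subspaces that meet this set. These events are independent and have probability between $0.63$ and $0.75$. After $O(\log L)$ regressions, the zero patterns distinguish all the subspaces with probability $0.99$.

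This is ordinary group testing, and it shows that $L$ is not a lower limit. For general data there are no zeros, and light edges between clusters must be found among heavy edges inside them.

## 2 Algorithm

Write $\mathcal L_W$ for the Laplacian of $W$, and $w(i,T)=\sum_{j\in T}w_{ij}$. The algorithm learns about $W$ only through *degree queries*. A query with accuracy $\delta$ specifies a vector $\nu\ge0$. For every $i$ with $\nu_i=0$ it returns a number in $[(W\nu)_i,(1+\delta)(W\nu)_i]$.

A *pair* $(S,T)$ consists of two disjoint nonempty vertex sets. A *block* $b$ consists of

- a pair $(S,T)$;
- a partition of $S\cup T$ into parts;
- for each $i\in S\cup T$, a power of two $\hat d_i\in[d_i,4d_i]$, where $d_i$ is the total weight from $i$ to the other side of the pair.

The block *covers* the edges between $S$ and $T$ whose ends lie in the same part. Its Laplacian $H_b$ is defined by
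$$f^TH_bf=\sum_{\text{parts }A}\ \min_{a\in\mathbb R}\ \sum_{i\in A}\hat d_i(f_i-a)^2 .$$

> **Algorithm 1.** Subspace clustering from combined responses.
>
> 1. Let $K$ be a sparse approximation of the Laplacian of the complete graph.
> 2. Repeat $\lceil\log_2(2/\tau)\rceil$ times: compute test pairs from $K$ (Lemma 3), cover them by blocks (Lemma 2), and replace $K$ by $K/2$ plus sparse approximations of the matrices $2H_b$.
> 3. Compute test pairs and blocks once more, at higher accuracy.
> 4. Approximate the edges in each of these blocks (Lemma 4), and let $\hat{\mathcal L}$ be the sum.
> 5. Apply spectral clustering to $\hat{\mathcal L}$.
>
> Every degree query is answered by ridge regressions (Lemma 1).

## 3 Theoretical results

We fix the model, state the two theorems, and derive them from five lemmas. The lemmas are proved in the Appendix.

### 3.1 Notation and model

Nothing is assumed about $X$. Put
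$$\Lambda=\log(N/\tau),\qquad t_0=\sup\{t\le1:\psi(t)\le\tau\},\qquad \mathcal E_W(f)=f^T\mathcal L_Wf=\sum_{i<j}w_{ij}(f_i-f_j)^2 .$$
We assume that $N$ is large and $p\Lambda/\epsilon\le N$. The letters $C,c$ denote absolute constants. "With high probability" means with probability $1-N^{-C}$ for any prescribed $C$. We count real arithmetic operations. Evaluating $\phi$ or its generalized inverse, or drawing a standard random variable, has unit cost.

### 3.2 Performance metrics

*Approximation.* A symmetric matrix $\hat{\mathcal L}$ is an $\epsilon$-approximation if
$$(1-\epsilon)\mathcal L_W\preceq\hat{\mathcal L}\preceq(1+\epsilon)\mathcal L_W .$$
This preserves every cut and every eigenvalue up to relative error $\epsilon$, including the small eigenvalues that determine clusters.

*Regressions.* A regression minimizes $\frac12\|y-X\beta\|_2^2+\Omega(\beta)$. The response $y$ is given either explicitly or as $Xv$. The penalty $\Omega\ge0$ is closed and convex with $\Omega(0)=0$, and may take the value $+\infty$. A regression is solved to *accuracy* $\theta\le1/2$ if the answer is within $\theta\|y\|_2/\|X\|$ of the minimizer. Algorithms must succeed however these errors are chosen.

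### 3.3 Main results

**Theorem 1.** *Let $X$ be any matrix, $\lambda>0$, $\psi$ an affinity function with exponent $p$, and $\tau,\epsilon\in(0,1/2]$. Steps 1–4 of Algorithm 1 solve at most*
$$k=\Gamma(\psi,\tau)\,(p\Lambda/\epsilon)^{O(1)}$$
*ridge regressions, to accuracy $t_0N^{-O(1)}$, and perform $O(Nk)$ other operations. With high probability they return:*

*(a) the Laplacian $K$ of a graph with $N\Lambda^{O(1)}$ edges, such that $\mathcal L_W\preceq K\preceq\Lambda^{O(1)}\mathcal L_W$;*

*(b) an implicit $\epsilon$-approximation $\hat{\mathcal L}$ that can be multiplied by a vector in $N(\Lambda/\epsilon)^{O(1)}$ operations.*

Preconditioning with $K$ solves linear systems in $\hat{\mathcal L}$ in nearly linear time. Eigenvectors can thus be computed with no further access to the data.

**Corollary 1.** *For the weights $|Z_{ij}|$ or $Z_{ij}^2$ and constant $\epsilon$, the total time of Steps 1–4 is $\tilde O(\operatorname{nnz}(X)+N+n^3)$. Here $\tilde O$ hides powers of $\Lambda$ and $\log(2+\|X\|^2/\lambda)$.*

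The next corollary concerns normalized spectral clustering. Let $D$ be the degree matrix of $W$, and let $\sigma_1\le\sigma_2\le\cdots$ be the generalized eigenvalues of $(\mathcal L_W,D)$.

**Corollary 2.** *Within the bounds of Theorem 1 one also obtains a diagonal $\hat D$ with $(1-\epsilon)D\preceq\hat D\preceq(1+\epsilon)D$. Suppose $\sigma_L\le(1-g)\sigma_{L+1}$ and $\epsilon\le g/10$. Let $\vartheta$ be the largest principal angle, in the $D$ inner product, between the spans of the first $L$ eigenvectors of $(\mathcal L_W,D)$ and of $(\hat{\mathcal L},\hat D)$. Then*
$$\sin\vartheta\le\frac{4\epsilon}{g}\sqrt{\frac{\sigma_L}{\sigma_{L+1}}}.$$

Only a relative gap is needed, and the error shrinks as the clusters become better separated.

The second theorem shows that $\Gamma$ is the right quantity, even if arbitrary convex penalties may be used.

**Theorem 2.** *Consider a randomized algorithm that accesses $X\in\mathbb R^{N\times N}$ only through $k\ge1$ adaptively chosen regressions of accuracy $\theta$. Suppose that for every $X$ it returns a $\frac12$-approximation with probability at least $2/3$.*

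*(a) If the graph is defined by $\lambda=1$, an affinity function $\psi$, and a floor at most $\tau/(10N)$, then*
$$k\log^2(2/\theta)\ge c\,\Gamma(\psi,\tau)/\log N .$$

*(b) Let $\Omega(\beta)=\sum_i\omega_i|\beta|_{[i]}$ be an OWL norm, where $|\beta|_{[i]}$ is the $i$-th largest magnitude and $\frac18\ge\omega_1\ge\dots\ge\omega_N\ge\sqrt{\log N/N}$. Let column $j$ of $B$ be the regression of $x_j$ on the other points with this penalty. If the graph is $|B|+|B|^T$ with a floor at most $N^{-2}$, then*
$$k\log^2(2/\theta)\ge c/\omega_1^2 .$$

Part (b) includes the Lasso. For weights of order $\sqrt{\log N/N}$ its right side is of order $N/\log N$. This does not conflict with [1], which assumes random data and does not try to reproduce the full graph.

### 3.4 Choice of hyper-parameters

- **Ridge parameter.** The number of regressions does not depend on $\lambda$.
- **Floor.** The factor multiplying $\Gamma$ is polylogarithmic in $1/\tau$, so the floor can be made negligible.
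- **Zero diagonal.** One may forbid each point from representing itself, as in [1, 2]. The ridge coefficients are then $B_{ij}=Z_{ij}/(1-Z_{jj})$. Appendix G extends Theorem 1 to the graph $|B|+|B|^T$.

### 3.5 Proof of Theorem 1

The first lemma turns products with the signed matrix $Z$ into degree queries.

**Lemma 1.** *A degree query with accuracy $\delta\ge N^{-O(1)}$ can be answered with high probability using $\Gamma(p\Lambda/\delta)^{O(1)}$ ridge regressions of accuracy $t_0N^{-O(1)}$, and $O(N)$ further operations per regression.*

The next three lemmas hold for every symmetric $W$ with off-diagonal entries in $[\tau,1]$. Their parameters $\eta,\alpha\in(0,1/2]$ are at least $N^{-O(1)}$. Their queries have accuracy $(\eta/\Lambda)^{O(1)}$, and their conclusions hold with high probability.

**Lemma 2.** *Given a pair $(S,T)$, one can find $O(\Lambda)$ blocks using $(\Lambda/\eta)^{O(1)}$ queries and $N(\Lambda/\eta)^{O(1)}$ operations, such that:*

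- *each block satisfies $H_b\preceq(\Lambda/\eta)^{O(1)}\mathcal L_W$;*
- *for every $i\in S$, the uncovered edges from $i$ to $T$ weigh at most $\eta\,w(i,T)$.*

Covering most of the weight is not enough, since a few light edges may carry a small eigenvalue. The next lemma is the central step. From any upper bound $K$, it finds a short list of pairs on which covering most of the weight does suffice.

**Lemma 3.** *Let $K\succeq\mathcal L_W$ be the Laplacian of a given graph with $m_K$ edges. In $m_K(\Lambda/\alpha)^{O(1)}$ operations, and with no queries, one can find $(\Lambda/\alpha)^{O(1)}$ test pairs and a number $\eta=(\alpha/\Lambda)^{O(1)}$ with the following property. Every symmetric $W'$ with $0\le W'\le W$ entrywise and*
$$w'(i,T)\le\eta\,w(i,T)\quad\text{for all test pairs }(S,T)\text{ and all }i\in S\tag{2}$$
*satisfies $\mathcal L_{W'}\preceq\alpha K$.*

**Lemma 4.** *Let $W_b$ consist of some of the edges covered by a block $b$, with membership testable in time $Q$. Using $(\Lambda/\eta)^{O(1)}$ queries and $NQ(\Lambda/\eta)^{O(1)}$ operations, one can build a symmetric $\hat{\mathcal L}_b$ with*
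$$-\eta H_b\preceq\hat{\mathcal L}_b-\mathcal L_{W_b}\preceq\eta H_b .$$
*A product with $\hat{\mathcal L}_b$ costs $N(\Lambda/\eta)^{O(1)}$ operations.*

Given $K\succeq\mathcal L_W$ and $\alpha$, apply Lemma 2 to each test pair of Lemma 3. Let $W'$ consist of the edges that no block covers. For some $Q=(\Lambda/\alpha)^{O(1)}$ we obtain at most $Q$ blocks, with
$$H_b\preceq Q\mathcal L_W,\qquad\mathcal L_{W'}\preceq\alpha K.\tag{3}$$
Since $(f_i-f_j)^2\le2(f_i-a)^2+2(f_j-a)^2$, the edges covered by $b$ have Laplacian at most $2H_b$. By Appendix A we can sample a graph $\tilde H_b$ with $O(N\log N)$ edges and $2H_b\preceq\tilde H_b\preceq4H_b$.

*Part (a).* The complete graph has Laplacian between $\mathcal L_W$ and $\tau^{-1}\mathcal L_W$. Start from a sparse approximation $K_0$ with $\mathcal L_W\preceq K_0\preceq2\tau^{-1}\mathcal L_W$. Apply (3) to $K_r$ with $\alpha=1/2$, and put
$$K_{r+1}=\tfrac12K_r+\sum_b\tilde H_b .$$
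Then
$$\mathcal L_W\preceq\mathcal L_{W'}+2\sum_bH_b\preceq K_{r+1}\preceq\tfrac12K_r+4Q^2\mathcal L_W .$$
After $\lceil\log_2(2/\tau)\rceil$ rounds we have $\mathcal L_W\preceq K\preceq\rho\mathcal L_W$, where $\rho=1+8Q^2=\Lambda^{O(1)}$. Each round adds $N\Lambda^{O(1)}$ edges.

*Part (b).* Apply (3) to $K$ with $\alpha=\epsilon/(2\rho)$, and let $Q$ denote the new bound. Assign each covered edge to the first block that covers it. This defines graphs $W_b$ with $W=W'+\sum_bW_b$, and membership is testable in time $O(Q)$. Apply Lemma 4 with $\eta=\epsilon/(2Q^2)$, and put $\hat{\mathcal L}=\sum_b\hat{\mathcal L}_b$. For all $f$,
$$|f^T(\hat{\mathcal L}-\mathcal L_W)f|\le\alpha f^TKf+\eta\sum_bf^TH_bf\le\epsilon\,\mathcal E_W(f).$$
In total we make $(\Lambda/\epsilon)^{O(1)}$ queries of accuracy $(\epsilon/\Lambda)^{O(1)}$. Lemma 1 and a union bound complete the proof. ∎

### 3.6 Proof of Theorem 2

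Let $E$ be a symmetric $m\times m$ matrix with zero diagonal and independent $\mathcal N(0,1)$ entries above it. Under the *null*, $E$ is left unchanged. Under the *alternative*, a number $a$ is added to a uniformly random symmetric pair of off-diagonal entries.

**Lemma 5.** *An adaptive test that is correct with probability $0.6$ under both hypotheses needs at least $cm/a^2$ products with $E$.*

*Simulating a regression.* In both constructions below, $X$ is symmetric and $X^TX$ has spectrum in $[1/3,3]$. Moreover $X$ is given by a geometrically convergent power series in a matrix that is affine in $E$. So $O(\log(2/\theta))$ products with $E$ multiply a vector by $X$ to relative error $c\theta$.

Every regression has a minimizer of norm $O(\|y\|_2)$, as comparison with $\beta=0$ shows. The iteration
$$\beta\leftarrow\operatorname{prox}_{\Omega/3}\big(\beta-\tfrac13X^T(X\beta-y)\big)$$
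contracts by a factor $8/9$. Hence $O(\log^2(2/\theta))$ products with $E$ answer a regression.

The diagonal of a $\frac12$-approximation gives every degree up to a factor $1\pm\frac12$. It therefore suffices to make the largest degree differ by a factor $5$ between the hypotheses, with probability $1-o(1)$.

*Part (a).* We may assume $\Gamma\ge10^4$. Choose $s,t$ attaining half of the supremum in (1), and let $m_0$ be the minimum there. Then $m_0\ge\Gamma/2$, $t\le1/16$, and $\phi(t)=\psi(t)>\tau$. Put
$$m=\lfloor m_0/10\rfloor,\qquad\sigma=\frac{s}{C\sqrt{\log N}},\qquad a=\frac{2t}{\sigma},\qquad Z=\tfrac12I+\sigma E,$$
with $E$ placed on the first $m$ coordinates.

With high probability the Gaussian part of $\sigma E$ has entries at most $s$. Its norm is $O(\sigma(\sqrt m+\sqrt{\log N}))$, which is at most $1/8$ because $ms^2\le1$. So $Z$ has spectrum in $[1/4,3/4]$, and it is the ridge matrix of $X=(Z(I-Z)^{-1})^{1/2}$.

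Under the null, every degree is at most $m\phi(s)+\tau/10\le\psi(t)/5$. Under the alternative, some entry is at least $2t-s\ge t$, so some degree is at least $\psi(t)$. Lemma 5 applies, and $m/a^2\ge c\,\Gamma/\log N$.

*Part (b).* Take $m=N$, $a=48\omega_1\sqrt N$, $G=I+E/(24\sqrt N)$ and $X=G^{1/2}$. The columns of $X$ have unit norm. With probability $1-o(1)$ we have $\|G-I\|\le3/8$, and the Gaussian part of each off-diagonal entry is at most $\omega_N/8$ in magnitude.

Under the null, $\Omega(\beta)\ge\omega_N\|\beta\|_1$ forces $B=0$. Every degree is then at most $1/N$.

Under the alternative, $\frac{15}8\omega_1\le G_{ij}\le\frac{17}8\omega_1$ for the chosen pair. In the regression of $x_j$, the vector $(G_{ij}-\omega_1)e_i$ has objective at most $\frac12-\frac38\omega_1^2$. Every feasible $\beta$ has objective at least $\frac12-3\omega_1\|\beta\|_1$. Hence the degree of $j$ is at least $\omega_1/8\ge5/N$. Lemma 5 applies, and $m/a^2=c/\omega_1^2$. ∎

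## 4 Conclusion

The least-squares affinity graph of any data set can be spectrally approximated from polylogarithmically many regressions. For general affinities the count is governed by the sharpness $\Gamma$, and sparse graphs can require nearly $N$ regressions.

These results reproduce a given graph. They do not assert that the graph reflects the true subspaces. The exponents of the logarithms are large, and we report no experiments. The $(1\pm\epsilon)$ approximation is an implicit matrix, and we do not know whether an explicit sparse graph of that accuracy can be found in the same time.

# Appendix

## A Standard tools

**Cauchy vectors.** Let $\xi$ have independent standard Cauchy entries. Then $\langle a,\xi\rangle$ has the law of $\|a\|_1\xi_1$. Also $\Pr(|\xi_1|\ge1)=1/2$, and $\mathbb E|\xi_1|^q=1/\cos(\pi q/2)$ for $0<q<1$.

For a probability vector $\mu$ on at most $N$ points, take $q=1-1/\log N$. Then $\mathbb E\langle\mu,|\xi|\rangle^q\le\sum_x\mu_x^q\,\mathbb E|\xi_1|^q\le e\log N$. Hence
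$$\Pr(\langle\mu,|\xi|\rangle>R)\le3\log N/\sqrt R\qquad(R\ge1).\tag{4}$$
We write $\xi^+,\xi^-$ for the positive and negative parts of $\xi$.

**Solvers [26].** Let $M$ be a Laplacian plus a nonnegative diagonal, with $m$ nonzero entries. With high probability, a system in $M$ can be solved to relative error $\delta$ in the $M$-norm in $m\log^{O(1)}N\log(1/\delta)$ operations.

**Cliques [27].** Sampling $O(|A|\log N)$ edges of a graph on $A$, with probabilities proportional to weight times effective resistance, approximates its Laplacian within any constant factor with high probability.

On a part $A$, $H_b$ is the clique with weights $\hat d_i\hat d_j/\sum_{x\in A}\hat d_x$. Its effective resistances are $1/\hat d_i+1/\hat d_j$. So an edge is sampled by choosing one end uniformly and the other proportionally to $\hat d$.

**Row sampling [28].** Let $F$ have at most $2N$ columns, norm at most $2$, and squared row norms at most $\upsilon$. Keep each row independently with probability $q$, forming $F_I$. By the matrix Bernstein inequality, with high probability
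$$\|q^{-1}F_I^TF_I-F^TF\|\le C\big(\sqrt{\upsilon\log N/q}+\upsilon\log N/q\big).\tag{5}$$
The left side is zero if $q=1$.

## B Proof of Lemma 1

Scale so that $\|\nu\|_1=1$. Fix a row $z$ of $Z$, so $\|z\|_2\le1$. We estimate $F=\sum_j\nu_j\phi(|z_j|)\in[\tau,1]$. All rows share the same random choices, and we take a union bound over rows at the end. Put $\delta_1=c\delta/p$.

**Random thresholds.** For a level $\ell\ge F$, draw independent standard exponentials $E_j$. Put
$$t_j=\inf\{t\ge0:\nu_j\phi(t)\ge\ell E_j\},\qquad y_j=z_j/t_j,$$
with $|y_j|=\infty$ if $t_j=0$. The $t_j$ do not depend on the row, and each is either $0$ or at least $t_0$. For $u>0$,
$$\Pr(|y_j|\ge u)=1-\exp\big(-\nu_j\phi(|z_j|/u)/\ell\big).$$
By independence and the growth bound on $\phi$,
$$\Pr(\|y\|_\infty<1\pm\delta_1)=e^{-F/\ell}+O(p\delta_1).\tag{6}$$

**Second moment.** Let $q_j=\nu_j\phi(|z_j|)/\ell$, so $\sum_jq_j\le1$. For $u\le1$ and $z_j\ne0$, apply (1) with $s=|z_j|$ and $t=s/u$. Considering which term attains the minimum gives
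$$u^2\Pr(|y_j|\ge u)\le u^2\min\{1,\ q_j\phi(t)/\phi(s)\}\le\Gamma\,(q_j+1/N+z_j^2).$$
If $z_j=0$, the left side is at most $q_j$. Hence $\sum_j\Pr(|y_j|\ge u)\le\min\{N,3\Gamma/u^2\}$, and integration gives
$$\mathbb E\sum_j\min\{y_j^2,1\}\le1+3\Gamma\log N .$$
With probability at least $1-\delta_1$, this sum is at most $V=\lceil4\Gamma\log N/\delta_1\rceil$.

**Estimating the maximum.** If some $t_j=0$, then $\|y\|_\infty=\infty$ is known. Otherwise hash the coordinates uniformly into $V$ groups. When the sum above is at most $V$, with high probability it is at most $C\log N$ in each group.

Call a coordinate large if $|y_j|>\delta_2=c\delta_1/\log N$. A group has at most $m=\lceil C\log N/\delta_2^2\rceil$ large coordinates. Hash each group into $10m^2$ buckets, and measure the sum of each bucket with random signs.

With probability $0.9$, no two large coordinates of a given group collide. The other coordinates add to each bucket a sum of independent centered terms, bounded by $\delta_2$ and of total variance at most $\delta_2^2$. By Bernstein's inequality this is at most $\delta_1/4$ with high probability. So with probability $0.8$, the largest bucket magnitude is within $\delta_1/2$ of the largest $|y_j|$ in the group.

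Take medians over $O(\log N)$ repetitions, and then the maximum over groups. This estimates $\|y\|_\infty$ within $\delta_1$ with high probability, even if every measurement has error $\delta_1/2$. One bucket sum is obtained for all rows by one product $Zv$ with $\|v\|_2\le\sqrt N/t_0$. Accuracy $t_0N^{-O(1)}$ therefore suffices.

**Estimating $F$.** At each level $\ell=4,2,1,\dots$ down to $\tau$, run $O(\delta_1^{-2}\log N)$ independent trials. Let $\hat f$ be the fraction in which the estimated maximum is below $1$. By (6) and Hoeffding's inequality, $\hat f=e^{-F/\ell}+O(p\delta_1)$ at every level $\ell\ge F$.

Stop at the first level with $\hat f\le0.8$. There $0.2\le F/\ell\le0.5$, so $-\ell\log\hat f=(1\pm\delta/4)F$. Multiplying by $1+\delta/2$ answers the query. The number of products is $V(\Lambda/\delta_1)^{O(1)}$. ∎

## C Proof of Lemma 2

We first build one block for which the expected uncovered weight is at most $\eta'w(S,T)$. Work in the bipartite graph between $S$ and $T$, with degrees $d_i$. Let $P$ be the lazy random walk, which stays put with probability $1/2$, and let $\pi$ be its stationary law. Put $\mu_i^r=P^r(i,\cdot)$, and $\mu_i=\mu_i^t$ for a walk length $t$ chosen below.

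**Neighbors have close distributions.** Let $h_r$ be the $\pi$-average of the entropies of the $\mu_i^r$. Then
$$h_{r+1}-h_r=\sum_{i,j}\pi_iP_{ij}\,\mathrm{KL}(\mu_j^r\,\|\,\mu_i^{r+1}).$$
By data processing, these increments are nonincreasing. Since $0\le h_r\le\log N$, the increment at $t$ is at most $\log N/t$.

Let $(i,j)$ be a random oriented edge, chosen proportionally to weight. Laziness and Pinsker's inequality give
$$\tfrac12\,\mathbb E\big[\|\mu_i-\mu_i^{t+1}\|_1^2+\|\mu_j-\mu_i^{t+1}\|_1^2\big]\le2\log N/t,$$
and therefore
$$\mathbb E\|\mu_i-\mu_j\|_1^2\le8\log N/t.\tag{7}$$

**The partition.** Draw $m=C\log N$ Cauchy vectors. For each one, compute $P^t\xi^+$ and $P^t\xi^-$ by degree queries of accuracy $\delta\le1/t$. These vectors are nonnegative, so each entry is correct within a factor $(1+\delta)^t$. We obtain an estimate $\hat F$ of $F=P^t\xi$ with $|\hat F_i-F_i|\le2t\delta\,(P^t|\xi|)_i$.

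Flag $i$ if one of the computed values of $(P^t|\xi|)_i$ exceeds a threshold $R$. At unflagged vertices the error is at most $\delta'=6t\delta R$, which we make at most $1/2$.

Next draw a uniform shift $u\in[0,1]$ for each Cauchy vector. Put two unflagged vertices in the same part if all $m$ of their values $\lfloor\hat F_i+u\rfloor$ agree. Flagged vertices form singleton parts.

By (4) and $\min\{1,x\}\le\sqrt x$, an edge $(i,j)$ is cut with probability at most
$$m\big(\sqrt2\,\|\mu_i-\mu_j\|_1^{1/2}+2\delta'+12\log N/\sqrt R\big).$$
By (7), the average over edges is at most $\eta'$ for suitable $t,R,1/\delta=(\log N/\eta')^{O(1)}$.

**The bound on $H_b$.** Vertices in the same part satisfy $|F_i-F_j|\le2$ for all $m$ vectors. If $\|\mu_i-\mu_j\|_1\ge1$, this has probability at most $0.71^m$. So with high probability, any two vertices of a part satisfy $\sum_x\min\{\mu_i(x),\mu_j(x)\}\ge1/2$.

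Fix $f$ and put $v_i=\sum_x\mu_i(x)(f_i-f_x)^2$. For $i,j$ in the same part,
$$(f_i-f_j)^2\le2\sum_x\min\{\mu_i(x),\mu_j(x)\}\,(f_i-f_j)^2\le4(v_i+v_j).$$
Averaging over $i,j\in A$ with weights $d_id_j$ gives $\min_a\sum_{i\in A}d_i(f_i-a)^2\le4\sum_{i\in A}d_iv_i$. In the inner product weighted by $d$,
$$\sum_id_iv_i=2\langle f,(I-P^t)f\rangle\le2t\langle f,(I-P)f\rangle\le t\,\mathcal E_W(f).$$
Since $\hat d_i\le4d_i$, we conclude that $H_b\preceq16t\,\mathcal L_W$.

**Every vertex of $S$.** Label the parts with $r=\lceil\log_2N\rceil$ bits. For each bit and each of its values, query the indicator of the corresponding subset of $T$. For $i\in S$, add the $r$ answers for the bit values opposite to its own. The result $\hat c_i$ lies between the uncovered weight $c_i$ at $i$ and $2rc_i$.

Retire $i$ if $\hat c_i\le\eta\hat d_i/4$. A retired vertex has $c_i\le\eta d_i$, and a remaining vertex has $c_i>\eta d_i/(8r)$. With $\eta'=\eta/(16r)$, the remaining set $S'$ satisfies $\mathbb E\,w(S',T)\le w(S,T)/2$.

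Repeat with the pair $(S',T)$. The weight starts below $N^2$ and is at least $\tau$ while any vertex remains. So $O(\Lambda)$ rounds suffice with high probability. ∎

## D Proof of Lemma 3

Write $e_W(f)_i=\sum_jw_{ij}(f_i-f_j)^2$, so that $\sum_ie_W(f)_i=2\mathcal E_W(f)$. Use the same notation for $W'$ and for the graph $K$.

The nonzero eigenvalues of $K$ are at least $N\tau$. We use the scales $\gamma=2^rN\tau$ for $0\le r\le\lceil\log_2(4/(\alpha\tau))\rceil$, and let $G$ be their number. Fix a scale and put
$$K_\gamma=K+\gamma I,\qquad\|\zeta\|_\gamma^2=\zeta^TK_\gamma\zeta,\qquad M=\gamma K_\gamma^{-1}.$$
The matrix $M$ is nonnegative with unit row sums. Call its rows $\mu_i$.

**Test functions.** Draw $m=C\log N$ Cauchy vectors and put $R=(24\log N)^2$. The $2m$ test functions at this scale are $g=\min\{M\xi^\pm/R,\,1\}$.

Each satisfies $0\le g\le1$ and $K_\gamma g\ge0$ entrywise. Indeed, $K_\gamma f\ge0$ holds for $f=M\xi^\pm$ and for $f=\mathbf 1$. It is preserved by minima, because $K$ has nonpositive off-diagonal entries.

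Fix $i,j$. By (4), with probability at least $1/4$ we have both $|\langle\mu_i-\mu_j,\xi\rangle|\ge\|\mu_i-\mu_j\|_1$ and $(M|\xi|)_i,(M|\xi|)_j\le R$. Hence, with high probability,
$$\|\mu_i-\mu_j\|_1^2\le4R^2\sum_g(g_i-g_j)^2\qquad\text{for all }i,j.\tag{8}$$
The solver of Appendix A computes $\hat g\in[0,1]^N$ with $\|\hat g-g\|_\infty\le s_0$, where $s_0$ is the largest power of two not exceeding $\sqrt{\eta\tau}$. The rest of the argument is deterministic.

**Test pairs.** For each $\hat g$ and each power of two $s\in[s_0,1/2]$, color vertex $i$ by $\lfloor\hat g_i/s\rfloor\bmod8$. The test pairs are the ordered pairs of nonempty color classes whose colors do not differ by $0$ or $\pm1$ modulo $8$.

Vertices on opposite sides of such a pair satisfy $|\hat g_i-\hat g_j|>s$. Conversely, any $i,j$ with $2s\le|\hat g_i-\hat g_j|\le4s$ lie on opposite sides of such a pair. Thus (2) gives
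$$e_{W'}(\hat g)_i\le\sum_s16\eta s^2\sum_{j:\,|\hat g_i-\hat g_j|>s}w_{ij}+4Ns_0^2\le22\eta\,e_W(\hat g)_i+4Ns_0^2 .$$
Since $Ns_0^2\le\eta\gamma$, passing from $\hat g$ to $g$ yields
$$e_{W'}(g)_i\le C\eta\,\big(e_W(g)_i+\gamma\big).\tag{9}$$

**A weighted energy bound.** We claim that for every test function $g$ and every $\zeta\in\mathbb R^N$,
$$\sum_i\zeta_i^2\,e_W(g)_i\le20\|\zeta\|_\gamma^2.\tag{10}$$
Put $u=1+2g-g^2$, with entrywise operations, so $1\le u\le2$. We have $K(g^2)=2g\,Kg-e_K(g)$ and $Kg\ge-\gamma g$. Therefore
$$K_\gamma u=2(1-g)Kg+e_K(g)+\gamma u\ge e_K(g).$$
Sum the classical ground-state inequality $(u_i-u_j)(\zeta_i^2/u_i-\zeta_j^2/u_j)\le(\zeta_i-\zeta_j)^2$ over the edges of $K$. This gives
$$\sum_i\zeta_i^2e_K(g)_i\le2\sum_i\frac{\zeta_i^2}{u_i}(K_\gamma u)_i\le2\|\zeta\|_\gamma^2 .$$
Now use the identity $\zeta_ig_i-\zeta_jg_j=\zeta_i(g_i-g_j)+g_j(\zeta_i-\zeta_j)$ twice. On the graph $K$ it gives $\mathcal E_K(\zeta g)\le4\|\zeta\|_\gamma^2$. On the graph $W$ it gives
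$$\sum_i\zeta_i^2e_W(g)_i\le4\mathcal E_W(\zeta g)+4\mathcal E_W(\zeta).$$
Since $\mathcal L_W\preceq K$, the claim (10) follows.

**Smoothed indicators.** Let $A$ be a vertex set, $v=M\mathbf 1_A$ and $\zeta=\min\{v,\sqrt\eta\}$. Truncation is monotone and 1-Lipschitz, so
$$\mathcal E_{W'}(\zeta)\le\|\zeta\|_\gamma^2\le\zeta^TK_\gamma v=\gamma\sum_{i\in A}\zeta_i\le\sqrt\eta\,\gamma|A|.$$
The function $v-\zeta$ changes only along edges with an end where $\zeta_i^2=\eta$. Along such an edge it changes by at most $|v_i-v_j|\le\|\mu_i-\mu_j\|_1$. By (8), (9) and (10),
$$\mathcal E_{W'}(v-\zeta)\le\frac{4R^2}{\eta}\sum_g\sum_i\zeta_i^2\,e_{W'}(g)_i\le CR^2m\,\|\zeta\|_\gamma^2 .$$
Hence $\mathcal E_{W'}(M\mathbf 1_A)\le a\gamma|A|$, where $a=CR^2m\sqrt\eta$.

**General vectors.** Write $h\ge0$ as a nonnegative combination of indicators of its level sets. Since $\mathcal E_{W'}^{1/2}$ is a seminorm,
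$$\mathcal E_{W'}(Mh)^{1/2}\le\sqrt{a\gamma}\sum_r\big(\sqrt r-\sqrt{r-1}\big)h_{[r]}\le\sqrt{a\gamma(1+\log N)}\,\|h\|_2 .$$
For signed $h$ we get $\mathcal E_{W'}(Mh)\le2a\gamma(1+\log N)\|h\|_2^2$.

**Summing over scales.** Decompose $f\perp\mathbf 1$ as $f_\infty+\sum_\gamma f_\gamma$. Here $f_\gamma$ lies in the eigenspaces of $K$ with eigenvalues in $[\gamma,2\gamma)$, and $f_\infty$ lies in the remaining ones, whose eigenvalues exceed $4N/\alpha$.

We have $f_\gamma=Mh$ with $\|h\|_2\le3\|f_\gamma\|_2$. So $\mathcal E_{W'}(f_\gamma)\le18a(1+\log N)\,\mathcal E_K(f_\gamma)$. Also $\mathcal E_{W'}(f_\infty)\le N\|f_\infty\|_2^2\le\frac\alpha4\mathcal E_K(f_\infty)$. By the Cauchy–Schwarz inequality,
$$\mathcal E_{W'}(f)\le\tfrac\alpha2\,\mathcal E_K(f_\infty)+36Ga(1+\log N)\sum_\gamma\mathcal E_K(f_\gamma).$$
Choose $\eta=(\alpha/\Lambda)^{O(1)}$ so that $36Ga(1+\log N)\le\alpha$. The right side is then at most $\alpha\mathcal E_K(f)$. ∎

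## E Proof of Lemma 4

View $W_b$ as an $S\times T$ matrix. Let $D_S,D_T$ be the diagonal matrices of the $\hat d_i$. It suffices to estimate each degree of $W_b$ within $\eta\hat d_i/2$, and to find $\hat W_b$ with
$$\|D_S^{-1/2}(\hat W_b-W_b)D_T^{-1/2}\|\le\eta/2 .$$
Indeed, the resulting quadratic form is within $\eta\sum_i\hat d_if_i^2$ of $\mathcal E_{W_b}(f)$. Apply it after subtracting from $f$ its $\hat d$-weighted mean on each part. This subtraction leaves $\mathcal E_{W_b}(f)$ unchanged, and it turns the error bound into $\eta f^TH_bf$.

We use the Schur test throughout: a nonnegative matrix with row sums at most $a$ and column sums at most $a'$ has norm at most $\sqrt{aa'}$.

**Pieces.** Every weight satisfies $w=\sum_t\min\{(w-t)_+,t\}$, where $t$ runs over the powers of two. Discard the layers with $t\le\eta\tau/8$. This changes each weight by a relative amount at most $\eta/4$, so it changes the degrees and the normalized matrix by at most half of the allowed error.

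Split $S$ and $T$ into the $O(\Lambda)$ classes on which $\hat d$ is constant. A *piece* is one layer restricted to one class on each side. There are $(\Lambda/\eta)^{O(1)}$ pieces, so it suffices to approximate each to accuracy $\eta_1=(\eta/\Lambda)^{O(1)}$.

Fix a piece with layer $t$, and with $\hat d=at$ on the rows and $\hat d=a't$ on the columns. Let $\chi_{ij}$ indicate membership in $W_b$, and put
$$E_{ij}=\chi_{ij}\min\{(w_{ij}/t-1)_+,1\},\qquad Y_{ij}=\min\{w_{ij}/t,1\},\qquad M=E/\sqrt{aa'} .$$
Then $0\le E\le Y$, and $Y$ has row sums at most $a$ and column sums at most $a'$. The normalized piece is $M$, and $\|M\|\le1$.

**Sampling.** For a small $\delta_1$, put $s=C\log N/\delta_1^2$. Form a set $J$ by keeping each column with probability $q=\min\{1,s/a\}$. Form a set $I$ by keeping each row with probability $q'=\min\{1,s/a'\}$. With high probability, for all $i$ and $j$,
$$\sum_{j\in J}Y_{ij}\le2qa\le2s,\qquad\sum_{i\in I}Y_{ij}\le2q'a'\le2s.\tag{11}$$

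**Reading the sampled entries.** Fix a row $i$ and write $x_j=w_{ij}/t$. In one trial, choose $J'\subseteq J$ at rate $\delta_1/(4s)$. Query the indicator of $J'$. For each bit position, also query the indicator of the indices in $J'$ that have a $1$ there. Use accuracy $\delta_1$ and divide the answers by $t$.

The trial *isolates* $j$ if $j\in J'$ and the other $x_{j'}$ in $J'$ sum to less than $\delta_1$. By (11) and Markov's inequality this has probability at least $\delta_1/(8s)$. After $Cs\log N/\delta_1$ trials, every $j\in J$ has been isolated for every row, with high probability.

If $x_j>1$ and $j$ is isolated, comparing the bit answers with $1$ reveals $j$. Each trial thus proposes at most one candidate per row. For a candidate $j\in J$, let $\hat x_j$ be the smallest total answer over the trials that contain $j$. Then $x_j\le\hat x_j\le(1+\delta_1)(x_j+\delta_1)$.

Define $\hat E_{ij}$ by substituting $\hat x_j/(1+\delta_1)-\delta_1$ for $x_j$ in $E_{ij}$, and put $\hat E_{ij}=0$ for non-candidates. On the sampled columns this gives
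$$0\le E_{ij}-\hat E_{ij}\le4\delta_1Y_{ij}.\tag{12}$$
The sampled rows are read in the same way. By (12) and Bernstein's inequality, $q^{-1}\sum_{j\in J}\hat E_{ij}$ is within $9\delta_1a$ of the row sum of $E$. Column sums are estimated likewise.

**Reconstruction.** Put
$$\mathsf C=M_{\cdot J}/\sqrt q,\qquad\mathsf R=M_{I\cdot}/\sqrt{q'},\qquad\mathsf U=M_{IJ}/\sqrt{qq'} .$$
Let $\hat{\mathsf C},\hat{\mathsf R},\hat{\mathsf U}$ be their computed versions, which have $N(\Lambda/\delta_1)^{O(1)}$ nonzero entries. By (11), (12) and the Schur test, all six matrices have norm at most $2$, and each computed matrix is within $8\delta_1$ of the true one.

The columns of $M$ have squared norm at most $1/a$. The matrix $[\mathsf C\ \ M]$ has norm at most $\sqrt3$, and its rows have squared norm at most $3/a'$. Two applications of (5) give
$$\|\mathsf C\mathsf C^T-MM^T\|\le\delta_1,\qquad\|\mathsf U^T\mathsf U-\mathsf C^T\mathsf C\|\le\delta_1,\qquad\|\mathsf U^T\mathsf R-\mathsf C^TM\|\le\delta_1 .$$
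For an integer $u$, let $\varphi(x)=\frac14\sum_{r=0}^{u-1}(1-x/4)^r$. We output
$$\hat M=\hat{\mathsf C}\,\varphi(\hat{\mathsf U}^T\hat{\mathsf U})\,\hat{\mathsf U}^T\hat{\mathsf R}.$$
On positive semidefinite matrices of norm at most $4$, $\varphi$ is bounded by $u$ and is $u^2$-Lipschitz. So $\hat M$ is within $Cu^2\delta_1$ of
$$\mathsf C\varphi(\mathsf C^T\mathsf C)\mathsf C^TM=M-(I-\mathsf C\mathsf C^T/4)^uM .$$
Finally,
$$\|(I-\mathsf C\mathsf C^T/4)^uM\|^2\le\max_{0\le x\le4}x(1-x/4)^{2u}+\delta_1\le2/u+\delta_1 .$$
Taking $u=\lceil C\eta_1^{-2}\rceil$ and $\delta_1=c\eta_1^5$ gives $\|\hat M-M\|\le\eta_1$. A product with $\hat M$ or $\hat M^T$ takes $O(u)$ sparse products. ∎

## F Proof of Lemma 5

The $k'$ products give at most $k'm$ adaptive linear measurements of the $\binom m2$ entries of $E$. We may take the measurement vectors $b_1,b_2,\dots$ to be orthonormal.

Under the null $\mathbb P_0$, each answer is $\mathcal N(0,1)$ given the past. Under the law $\mathbb P_e$ with the pair $e$ shifted, it is $\mathcal N(a\,b_r(e),1)$. Hence
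$$\mathrm{KL}(\mathbb P_0\|\mathbb P_e)=\tfrac{a^2}2\,\mathbb E_0\sum_rb_r(e)^2 .$$
The average over $e$ is at most $a^2k'/(m-1)$. By convexity, the divergence from $\mathbb P_0$ to the alternative obeys the same bound. The test forces total variation distance at least $0.2$, so Pinsker's inequality gives $k'\ge cm/a^2$. ∎

## G Proofs of the corollaries and the zero-diagonal variant

**Corollary 1.** Here $\Gamma=1$. A ridge regression amounts to a linear system in $XX^T+\lambda I$. A sparse subspace embedding [29] approximates $XX^T$ within a constant factor, with high probability, in $\tilde O(\operatorname{nnz}(X)+n^3)$ operations. Using it as a preconditioner, each regression takes logarithmically many iterations of cost $O(\operatorname{nnz}(X)+N+n^2)$. ∎

**Corollary 2.** In a uniformly random bipartition, twice the weight from $i$ to the opposite side lies in $[0,2D_{ii}]$ and has mean $D_{ii}$. Averaging $O(\epsilon^{-2}\log N)$ degree queries gives $\hat D$.

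By the Courant–Fischer theorem, the perturbed eigenvalue satisfies
$$\hat\sigma_L\le\frac{1+\epsilon}{1-\epsilon}\,\sigma_L\le(1-3g/4)\,\sigma_{L+1}.$$
Let $V_2,\Sigma_2$ be the $D$-orthonormal eigenvectors and the eigenvalues of $(\mathcal L_W,D)$ after the first $L$. Let $\hat V_1,\hat\Sigma_1$ be the first $L$ for $(\hat{\mathcal L},\hat D)$, orthonormal for $\hat D$. The matrix $\Theta=V_2^TD\hat V_1$ satisfies
$$\Sigma_2\Theta=\Theta\hat\Sigma_1+V_2^T(\mathcal L_W-\hat{\mathcal L})\hat V_1+V_2^T(\hat D-D)\hat V_1\hat\Sigma_1 .$$
Multiply by $\Sigma_2^{-1}$ and use the two relative error bounds. This gives
$$\frac{3g}4\,\|\Theta\|\le\frac{2\epsilon}{\sqrt{1-\epsilon}}\sqrt{\frac{\hat\sigma_L}{\sigma_{L+1}}}.$$
The claim follows from $\sin\vartheta\le\sqrt{1+\epsilon}\,\|\Theta\|$. ∎

**Zero diagonal.** Put $r_j=1-Z_{jj}$, so that $r_j\ge\lambda/(\lambda+\|X\|^2)$. Then $|B_{ij}|+|B_{ji}|=|Z_{ij}|(r_i^{-1}+r_j^{-1})$. Apply the floor to $|Z_{ij}|$. A degree query $\nu$ for this graph reduces to the two queries $\nu$ and $(\nu_j/r_j)_j$ for the original graph, once the $r_j$ are known to relative accuracy $O(\delta)$.

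To estimate them, let $M=(X^TX+\lambda I)^{-1}X^T$. Then $I-Z=(I-Z)^2+\lambda MM^T$. For independent standard Gaussian vectors $g,g'$, the $j$-th coordinate of $g-Zg+\sqrt\lambda\,Mg'$ therefore has variance $r_j$. One sample costs two ridge regressions, and $O(\delta^{-2}\log N)$ samples suffice.

Rescale the weights to be at most $1$. The proof of Theorem 1 then applies, with $\tau$ replaced by $\tau\lambda/(\lambda+\|X\|^2)$ in $\Lambda$ and in the required accuracy. ∎
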